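# Doubly Exponential Running Time of Hybrid Simulated Annealing on a Family of Left-to-Right Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hybrid simulated annealing (HSA) trains a hidden Markov model (HMM) by alternating random perturbations with expectation–maximization (EM). We determine its running time on data from an explicit $N$-state left-to-right HMM. The model has one Gaussian per state and two features whose spreads differ by a polynomial factor. Variances and transition probabilities are floored, and state sequences end in the last state. A linear-time procedure attains a negative log-likelihood of at most 3 per frame on these data. From a uniformly random start, HSA with Cauchy generation and reciprocal cooling needs $\exp(\exp(\Theta(N)))$ iterations, with high probability, even to get below $c\log N$ per frame. Retuning can remove exactly one exponential. From linear segmentation, or from a random model improved by EM, $\exp(\Omega(N))$ trials are necessary for every spherically symmetric generating function, annealing schedule, selection rule, and positive number of EM iterations. For one choice of these, $\exp(O(N))$ trials suffice.

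**Index Terms**—Expectation–maximization (EM), finite-time analysis, hidden Markov model (HMM), hybrid simulated annealing (HSA), lower bound.

## I. INTRODUCTION

Left-to-right HMMs for speech recognition are usually trained by EM [2], which can stop at a poor local optimum. Lee and Park [1] proposed to place EM inside fast simulated annealing [3]. Their HSA algorithm adds a spherical Cauchy vector to all parameters, applies a few EM iterations, and submits the result to a Metropolis test. They gave theorems on convergence in probability to the global optimum, and they left the finite-time behavior open. Related convergence theorems for annealing with shrinking steps are also asymptotic [4], [5].

Several lower bounds are known for the ingredients of HSA. The closest is due to Jin *et al.* [6], who constructed Gaussian mixtures with known variances on which population EM needs exponentially many independent random restarts. Ma *et al.* [7] gave another lower bound for randomly initialized EM. Hansen *et al.* [8] found that long spherical Cauchy steps rarely improve a solution in moderate or high dimension. Sudholt [9] analyzed mutation combined with local search on specially constructed functions of bit strings.

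These results do not settle the question, for two reasons. First, a restart discards its predecessor, whereas HSA can keep partial progress and might repair a model one state at a time. Second, a long step should be judged after local optimization, and EM can turn a very poor model into a good one. A lower bound for HSA must therefore control EM after steps of every length from every solution that the search can reach.

In this paper, we obtain such control for a family of correctly specified HMMs with single Gaussians, floored parameters, and a fixed final state. We exhibit a set of poor models with the following property. From any of its members, for all but an exponentially small fraction of directions, *every point of the ray in that direction* is returned to the set by flooring and EM. This gives an exponential lower bound for adaptive search, even with exact line search and an arbitrary selection rule. For Cauchy generation with reciprocal cooling, it gives a doubly exponential bound. Both bounds are attained on the same data, up to the constant in the top exponent. The idea that surplus components can remain trapped in a well-separated cluster comes from [6]. The new point is that a step long enough to release trapped states traps many others.

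Section II describes the training problem and the algorithm. Section III gives the data and the theorems, and Section IV concludes the paper. The proofs are in the Appendices.

## II. HYBRID SA FOR LEFT-TO-RIGHT HMMS

### A. Models and Objective

The training data are $S$ utterances of $K$ frames $o=(o_1,o_2)\in\mathbb R^2$, so there are $F=SK$ frames in all. State $i$ of an HMM has means $\mu_{i1},\mu_{i2}$, variances $v_{i1},v_{i2}$, and a diagonal covariance matrix. It repeats with probability $a_i$ and otherwise moves to state $i+1$, with $a_N=1$. For a floor $\alpha>0$, the feasible space is

$$\Psi=\{\mu_{id}\in\mathbb R,\quad v_{id}\ge1,\quad \alpha\le a_i\le1-\alpha\ \ (i<N)\}.\tag{1}$$

Without a variance floor, the likelihood need not be bounded.

A *path* is a sequence $q_1,\dots,q_K$ with $q_1=1$, $q_K=N$, and increments 0 or 1. Its *cost* $H(q)$ is the negative logarithm of the joint density of the path and the utterance. It consists of a transition part and, for each frame $o$ emitted by a state $i$, the two terms $e_{i1}(o_1)$ and $e_{i2}(o_2)$, where

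$$e_{id}(u)=\tfrac12\log(2\pi v_{id})+\frac{(u-\mu_{id})^2}{2v_{id}}\ge0.\tag{2}$$

The objective to be minimized is

$$C(x)=-\sum_{\text{utterances}}\log\sum_q e^{-H(q)},\qquad x\in\Psi.\tag{3}$$

The floors and the condition $q_K=N$ are common conventions [2]. They are not stated in [1], and our proofs use them.

Given a distribution on the paths of each utterance, its *reestimate* is the model in $\Psi$ that minimizes the expected total path cost. The reestimated means are weighted sample means. The reestimated variances are weighted sample variances, raised to 1 if smaller. We call every reestimate a *fitted* model. One EM iteration, $E(y)$, is the reestimate for the posterior distribution under $y$, and $C(E(y))\le C(y)$.

### B. Algorithm

Let $B$ bound the absolute values of all features. We consider the following form of HSA.

*Step 1: Initialization.* Draw $x_0$ with independent means uniform on $[-B,B]$ and variances uniform on $[1,B^2]$. Choose the transition probabilities independently of these. We call $x_0$ a *uniformly random model*.

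*Step 2: Generation.* At iteration $t\ge1$, add to $x_{t-1}\in\mathbb R^n$ a vector with density proportional to

$$\frac{T_t}{(\|\Delta x\|^2+T_t^2)^{(n+1)/2}},\qquad T_t=\frac{T_0}{t}.\tag{4}$$

Raise variances below 1 to 1. Make the transition entries feasible by any rule depending only on those entries, such as renormalization and clipping. Call the result $y_t$.

*Step 3: Local optimization.* Apply one or more EM iterations to $y_t$ to obtain $z_t$.

*Step 4: Selection.* Set $x_t=z_t$ with probability $\min\{1,e^{(C(x_{t-1})-C(z_t))/T_t}\}$, and otherwise set $x_t=x_{t-1}$. Return to Step 2.

To cover other tunings, we define a *perturbation procedure* as any sequence of trials of the following kind. A trial selects the initial solution or any solution produced so far. It then draws a fresh standard Gaussian vector $Z=(Z_{id},Z'_{id})\in\mathbb R^{4N}$ and sets

$$\mu'_{id}=\mu_{id}+rZ_{id},\qquad v'_{id}=\max\{1,\,v_{id}+sZ'_{id}\},\qquad 0\le r\le s\le Rr,\tag{5}$$

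where $R$ is given in (6). Finally, it chooses arbitrary feasible transition probabilities and applies one or more EM iterations. All choices may depend on the data and the past. The numbers $r$ and $s$, the transition probabilities, and the number of EM iterations may also depend on $Z$.

A spherically symmetric displacement has the form $\rho W/\|W\|$ with $W$ standard Gaussian in $\mathbb R^n$. It therefore satisfies (5) with $r=s=\rho/\|W\|$. Thus, perturbation procedures include all such generating functions, with any schedule and any selection rule, as well as populations descended from the initial solution by such trials.

## III. RUNNING TIME

### A. Training Data

Let $N=2m+1$ and $2\le S\le e^{\sqrt N}$. Put

$$Q=NS,\quad \ell=Q^{12},\quad K=4N\ell,\quad F=4Q^{13},\quad h=F^2,\quad R=F^{21},\tag{6}$$

and fix any $\alpha\in[e^{-Q},1/\ell]$. The quantities in (6) are polynomial in $NS$. We have not optimized their degrees.

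The utterances are drawn independently from a model $x^\circ\in\Psi$ that alternates long rests with brief motions:

- An odd state has mean $(0,0)$, variances $(1,1)$, and self-transition probability $1-1/\ell$, except that $a_N=1$.
- An even state has mean $(0,-h)$, variances $(R^2,1)$, and self-transition probability $\alpha$.

Their frames are called *rest frames* and *motion frames*, respectively.

Appendix I defines *typical* data and shows that the data are typical with probability $1-O(1/N)$. Such data are easy to fit. Comparing $o_2$ with $-h/2$ recovers the generating paths, and their reestimate has $C\le3F$.

### B. Lower and Upper Bounds

Below, $\theta,c_1,c_2,c_3$ are positive absolute constants, and $N$ is sufficiently large. The data are typical and fixed, and $B\le QR$. Define

$$L=\frac{\theta^2}{256}F\log R.\tag{7}$$

A model with $C\ge L$ misses the global optimum by $\Omega(\log N)$ nats per frame.

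**Theorem 1:** Start a perturbation procedure from the reestimate for linear segmentation, which gives $K/N$ consecutive frames to each state. Then

$$P(\text{one of the first $t$ trials produces a solution with } C<L)\le t\,e^{-c_1N}.\tag{8}$$

If it starts from $E(x_0)$ for a uniformly random model $x_0$, the same bound holds with $c_3/N$ added. Conversely, from either start, each trial with $r=s=Q^2R^2$ produces a solution with $C\le3F$ with conditional probability at least $10^{-4N}$.

*Proof:* See Appendix II. ∎

The best tuning therefore needs $\exp(\Theta(N))$ trials. The choice (4) costs a further exponential, because it makes only $O(T_0\log t)$ long steps on average in $t$ iterations.

**Theorem 2:** Run Steps 1–4 with $1\le T_0\le F$. Fix $U\in[3F,L)$, and let $\tau$ be the first $t$ with $C(x_t)\le U$. For every $t\ge1$,

$$\Bigl(1-\frac{c_3}{N}\Bigr)\,t^{-\exp(-c_1N)}\le P(\tau>t)\le t^{-\exp(-c_2N)}.\tag{9}$$

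In particular, $\log\log\tau=\Theta(N)$ with probability $1-O(1/N)$, and $\tau$ has infinite expectation.

*Proof:* See Appendix III. ∎

Since $\tau$ is a first hitting time, the lower bound applies to the best objective value as well as the current one.

### C. Scope

The first convergence theorem of [1] uses a variant that redraws the displacement until every component exceeds a threshold. Theorem 2 concerns the algorithm without redrawing. Theorem 1 also covers redrawing, and the rejection of draws outside a prescribed box, when each draw is counted as a trial.

Measuring both features in a unit $u\in[1,R]$, with the floor converted accordingly, turns a spherical step into (5) with $s=ur$. Now suppose that a vocabulary consists of our word and its copy with the two features exchanged. The pooled source variances of the two features are then equal. Standardizing by them is only a change of unit, so Theorem 1 still applies to both words.

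The theorems do not cover mixture emissions, a free final state, separate step sizes for the two features, or steps that change only a few states. They are asymptotic in $N$ and do not conflict with the experiments on small models in [1].

## IV. CONCLUSION

We have determined the running time of HSA, up to the constant in the top exponent, on a correctly specified training problem that is easy to fit directly. Under the conventions of Section II, a worst-case finite-time guarantee for HSA cannot be better than doubly exponential in the number of states. Changing the tails, the schedule, the selection rule, or the positive number of EM iterations cannot make it better than exponential, from the starts considered here. Whether perturbing a few states at a time gives polynomial time on these data remains open.

## APPENDIX I
## TYPICAL DATA AND FITTED MODELS

Inequalities between the quantities in (6) are used for sufficiently large $N$ without further comment. The constant $\theta\le1/10$ is fixed before Lemma 5 and does not depend on the data. Put $\gamma=R/Q^3$. An utterance has at most $K^N$ paths, and the transition part of any path cost lies in $[0,KQ]$.

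The data are *typical* if the following conditions hold.

**(A1)** In each utterance, every even state emits exactly one frame, and these frames lie in the first half. They divide the rest frames into $m+1$ *runs*, each of length at least $Q^{10}$. Fewer than $\theta N/4$ of these runs are shorter than $\theta\ell/8$.

**(A2)** Rest frames satisfy $|o_1|,|o_2|\le Q$. Motion frames satisfy $2\gamma\le|o_1|\le QR$ and $|o_2+h|\le Q$. The first features of any two motion frames differ by at least $\gamma$.

**(A3)** The total cost of the generating paths under $x^\circ$ is at most $2.9F$.

These conditions hold with probability $1-O(1/N)$, as we now check.

For (A1), some even state repeats with probability at most $Q\alpha$. A geometric duration of mean $\ell$ is less than $u$ with probability at most $u/\ell$. A union bound gives the minimum length, and Hoeffding's inequality bounds the number of short runs. By a binomial tail bound, the first $m$ rest durations total at most $N\ell$, except with probability $e^{-\Omega(N)}$. The exponential bounds can be summed over the $S\le e^{\sqrt N}$ utterances.

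For (A2), the upper bounds follow from Gaussian tails. Each of the at most $Q^2$ separation requirements fails with probability $O(Q^{-3})$.

For (A3), under (A1) the cost equals $F\log(2\pi)+X/2+O(Q\log Q)$, where $X$ is chi-square with $2F$ degrees of freedom. Since $1+\log(2\pi)<2.84$, Chebyshev's inequality applies.

**Lemma 1:** Every state of a fitted model satisfies $|\mu_{i1}|\le QR$, $v_{i1}\le Q^2R^2$, $|\mu_{i2}|\le2h$, and $v_{i2}\le4h^2$. Moreover, there is a number $\nu_i$ with

$$|\mu_{i1}-\nu_i|\le Q,\qquad |\nu_i|\le\min\{QR,\ 4Q^7v_{i1}/R\}.\tag{10}$$

At least one state has $v_{i1}\ge R^2/F^2$.

*Proof:* The first four bounds follow from (A2). Let $w_f$ be the normalized weight of frame $f$ in the reestimate of state $i$, and let $u_f$ be its first feature. Let $w$ be the total weight of the motion frames. Every path visits $i$, so $w_f\le1/S\le1/2$. In the first feature, a motion frame is at least $\gamma$ away from every other frame. Hence

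$$v_{i1}\ge\frac12\sum_{f,f'}w_fw_{f'}(u_f-u_{f'})^2\ge\frac{\gamma^2}{2}\sum_{f\text{ motion}}w_f(1-w_f)\ge\frac{w\gamma^2}{4}.\tag{11}$$

Take $\nu_i=\sum_{f\text{ motion}}w_fu_f$. Then $|\nu_i|\le wQR$, and (10) follows.

Finally, some state emits a given motion frame with probability at least $1/N$. That state has $w\ge1/(NF)$, and (11) gives the last assertion. ∎

Call a state of a fitted model *quiet* if $v_{i1}\le2Q^2$. By (10), it then has $|\mu_{i1}|\le2Q$. Let $\mathcal T$ be the set of fitted models that contain at least $\theta N$ disjoint pairs of consecutive quiet states.

**Lemma 2:** Let $y\in\Psi$. Suppose that, under $y$, every path on which state $i$ emits a motion frame costs at least $Q^3$ more than some other path for the same utterance. Then $i$ is quiet in $E(y)$.

*Proof:* In each utterance, these paths have total posterior probability at most $K^Ne^{-Q^3}$. The motion frames therefore have weight $w\le NK^Ne^{-Q^3}\le R^{-2}$. The weighted second moment of the first feature is at most $Q^2+wQ^2R^2\le2Q^2$. ∎

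**Lemma 3:** Every $x\in\mathcal T$ has $C(x)\ge L$.

*Proof:* The transition probabilities of all paths sum to at most one. It is thus enough to show that the emission terms of each path total at least $L/S$.

Call a state *tight* if $v_{i1}\le R$. Quiet states are tight. By (10), a tight state has $|\mu_{i1}|\le\gamma$, so it pays at least $\gamma^2/(2R)\ge L/S$ for a motion frame. We may therefore assume that tight states emit only rest frames.

Let $b$ be the number of maximal blocks of consecutive tight states. There are at least $b+\theta N$ tight states and at least $b-1$ other states. Hence $b\le m+1-\theta N/2$. Each block stays within one run, so at least $\theta N/2$ runs are emitted entirely by states that are not tight. By (A1), these runs contain at least

$$(\theta N/4)(\theta\ell/8)=\theta^2K/128$$

frames. Each of these frames costs at least $\frac12\log R$. ∎

## APPENDIX II
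## PROOF OF THEOREM 1

We show that short steps preserve quiet states and that long steps create them. We then treat the initial solutions and the converse. Let $q^{(j)}$ denote the path on which every state other than $j$ emits exactly one frame. By (A1), those frames are rest frames.

**Lemma 4 (short steps):** Let $x$ be fitted. Let $y\in\Psi$ differ from $x$ by at most $F^5$ in each mean and by at most $RF^5$ in each variance. Then every quiet state of $x$ is quiet in $E(y)$. In particular, $E(\mathcal T)\subseteq\mathcal T$.

*Proof:* Primes denote the parameters of $y$. Choose $j$ with $v_{j1}\ge R^2/F^2$. Under $y$, every logarithmic term in (2) is at most $F$. We claim that every quadratic term on $q^{(j)}$ is at most $F^{12}$.

For the second feature, this follows from $|o_2-\mu'_{i2}|\le4h+F^5$. For the first feature of state $j$, it follows from $|o_1-\mu'_{j1}|\le3QR$ and $v'_{j1}\ge R^2/(2F^2)$.

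Any other state $i$ emits a rest frame, so $|o_1-\mu'_{i1}|\le|\nu_i|+2F^5$. If $v_{i1}\le2RF^5$, this is at most $F^6$ by (10). Otherwise $v'_{i1}\ge v_{i1}/2$. Since (10) gives $\nu_i^2\le4Q^8v_{i1}$, the quadratic term is then at most $8Q^8+8F^{10}$. This proves the claim, and $H(q^{(j)})\le F^{14}$.

A quiet state of $x$ has $|\mu'_{i1}|\le\gamma$ and $v'_{i1}\le2RF^5$. Its cost on a motion frame is at least $\gamma^2/(4RF^5)\ge F^{15}$. Lemma 2 applies. ∎

For long steps, form $\lfloor N/4\rfloor$ disjoint windows of four consecutive states of a fitted model $x$. In each window, choose a *leader* $j$ with the largest $v_{j1}$. The window contains either $j+1,j+2$ or $j-1,j-2$. Call these two states the *followers*. The window is *active* if its leader $j$ and both followers $i$ satisfy

$$\begin{aligned}&|Z_{j1}|,|Z_{j2}|\le1,\qquad Z'_{j1},Z'_{j2}\in[3,4],\\&|Z_{i1}|\le1,\qquad Z'_{i1},Z_{i2}\in[1,2],\qquad Z'_{i2}\in[-2,-1].\end{aligned}\tag{12}$$

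The windows are active independently, each with the same absolute probability $p>0$. We fix $\theta=p/10$.

Let $G_x$ be the event that $\|Z\|_\infty\le N$ and at least $\theta N$ windows are active. Hoeffding's inequality and Gaussian tails give

$$P(Z\notin G_x)\le e^{-c_0N}\tag{13}$$

for an absolute constant $c_0>0$.

**Lemma 5 (long steps):** Let $y\in\Psi$ be obtained from a fitted $x$ by (5), with $r\ge4h^2$, $\|Z\|_\infty\le N$, and arbitrary transition probabilities. Then both followers of every active window are quiet in $E(y)$.

*Proof:* All costs are computed under $y$. Since $v'_{id}\le Q^2R^2+NRr$, every logarithmic term in (2) is at most $r$. We first establish three sets of estimates.

*1) Any state on a rest frame.* We have $|\mu'_{i2}|\le2h+Nr$. For the first feature, if $v_{i1}\le2Ns$, then (10) and $s\le Rr$ give $|\nu_i|\le8Q^8r$. Otherwise $v'_{i1}\ge v_{i1}/2$, and $|\nu_i|/v'_{i1}\le8Q^7/R$. In all cases $|\mu'_{id}|/v'_{id}\le9Q^8r$. Thus

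$$|e_{id}(u)-e_{id}(0)|\le Q^{10}r\qquad\text{for }|u|\le Q.\tag{14}$$

*2) First feature of the leader and followers.* For these three states, write $\mu'_{i1}=\nu_i+\xi_i$. Then $|\xi_i|\le2r$ and $v'_{i1}\ge v_{i1}+s$. For $|u|\le QR$, deleting $\nu_i$ changes the quadratic term by at most

$$\frac{|\nu_i|\,(|\nu_i|+2|u|+2|\xi_i|)}{2v'_{i1}}\le\frac{2Q^7}{R}(3QR+4r)\le r.$$

Consequently,

$$-r\le e_{i1}(u)-\frac{(u-\xi_i)^2}{2v'_{i1}}\le2r.\tag{15}$$

In particular, a follower has $e_{i1}\le7r$ on rest frames.

For the leader $j$ and a follower $i$, (12) gives $v'_{j1}\ge v'_{i1}+s$. By the Cauchy–Schwarz inequality,

$$\frac{(u-\xi_j)^2}{2v'_{j1}}\le\frac{(u-\xi_i)^2}{2v'_{i1}}+\frac{(\xi_i-\xi_j)^2}{2s}.$$

The last term is at most $8r$. With (15), we obtain

$$e_{j1}(o_1)\le e_{i1}(o_1)+11r\qquad\text{on every frame}.\tag{16}$$

*3) Second feature of the leader and followers.* On every frame, the leader has $e_{j2}\le r+(4h+r)^2/(6s)\le2r$. A follower has $v'_{i2}=1$, because $s\ge4h^2\ge v_{i2}$. It also has $\mu'_{i2}\ge r/2$. On a motion frame $o_2\le-h/2$, so

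$$e_{i2}(o_2)-e_{i2}(0)=o_2^2/2-o_2\mu'_{i2}\ge hr/4.\tag{17}$$

We now improve any path $q$ on which a follower emits a motion frame. Suppose that the followers are $j+1$ and $j+2$. The other case follows by reversing time and the order of the states, which preserves all the bounds used below.

Let $k_1$ be the position of that motion frame, and let $k_0\le k_1$ be the first position of state $j+1$. Define

$$\tilde q_k=\begin{cases}q_k,&k<k_0,\\ j,&k_0\le k\le k_1,\\ \min\{q_k,\ j+k-k_1\},&k>k_1.\end{cases}\tag{18}$$

This is a path, and it agrees with $q$ outside $J=[k_0,k_1+N]$. By (A1), positions $k_1+1,\dots,k_1+N$ hold rest frames.

If $q$ enters a state $i>j$ at position $b_i$, then $\tilde q$ enters it at $\max\{b_i,k_1+i-j\}$. This also holds for $b_{N+1}=K+1$. The new duration of $i$ is therefore at most $\max\{b_{i+1}-b_i,1\}=b_{i+1}-b_i$. Thus no state after $j$ gains frames.

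Divide the emission terms on $J$ into two groups.

The first group consists of the followers' second-feature terms and all terms of states beyond $j+2$. If each is replaced by its value at zero, their sum is no larger on $\tilde q$ than on $q$, because these values are nonnegative. On rest frames, (14) bounds the error of this replacement. On $\tilde q$, all these terms belong to rest frames. On $q$, those on motion frames belong to followers and satisfy (17), and there is at least one. The change in this group is therefore at most $-hr/4+4KQ^{10}r$.

The second group consists of the leader's terms and the followers' first-feature terms. On $[k_0,k_1]$, it increases by at most $13r$ per frame, by (16) and $e_{j2}\le2r$. On the remainder of $J$, it increases by at most $7r$ per frame.

Including the transitions, and using $h=F^2$, we obtain

$$H(\tilde q)-H(q)\le-hr/4+4KQ^{10}r+13Kr+KQ\le-Q^3.$$

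Lemma 2 completes the proof. ∎

**Lemma 6 (random starts):** Fix feasible transition probabilities and variances in $[B^2/(2N^2),2B^2]$. Let the means of $y$ be independent, each uniform on an interval of length $2B$ contained in $[-2B,2B]$. Then $E(y)\in\mathcal T$ with probability $1-O(1/N)$.

*Proof:* Put $\beta_i=e_{i1}(0)+e_{i2}(0)-\log a_i$. For $i\ne j$, given the other means, the event $|\beta_i-\beta_j|<N^{-6}$ confines $\mu_{i1}^2$ to an interval of length at most $8B^2N^{-6}$. This has probability at most $3N^{-3}$. With probability $1-O(1/N)$, the smallest value $\beta_j$ is therefore at least $N^{-6}$ below all the others.

For $|u|\le B$, we have $|e_{id}(u)-e_{id}(0)|\le5N^2|u|/B$. Along a path, these errors total at most $5N^3$ on motion frames. They total at most 1 on rest frames, because $B\ge2\gamma$. A path with durations $n_i$ thus costs a path-independent constant plus $\sum_in_i\beta_i$, up to an error of $6N^3$.

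If a state other than $j$ emits a motion frame, then $j$ misses the entire first run or the entire last run. The cost of such a path exceeds that of $q^{(j)}$ by at least

$$N^{-6}(Q^{10}-N)-12N^3\ge Q^3.$$

By Lemma 2, all states other than $j$ are quiet in $E(y)$. ∎

**Lemma 7 (successful steps):** Let $x\in\Psi$ satisfy $|\mu_{id}|\le QR$ and $v_{id}\le Q^2R^2$ for all $i,d$. There is an event for $Z$, of probability at least $10^{-4N}$, on which every trial from $x$ with $r=s\ge Q^2R^2$ produces a solution with $C\le3F$.

*Proof:* For even $i$, require $Z_{i2},Z'_{i2}\in[-2,-1]$. For all other pairs $(i,d)$, require $|Z_{id}|\le1$ and $Z'_{id}\in[1,2]$. Each of these $4N$ conditions has probability greater than $1/10$.

In the perturbed model $y$, the other pairs have $e_{id}\le3r$ on every frame. For even $i$, we have $v'_{i2}=1$ and $\mu'_{i2}\in[-3r,-r/2]$. Hence

$$e_{i2}(o_2)-e_{i2}(-h)=(o_2+h)\,\frac{o_2-h-2\mu'_{i2}}2,$$

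where the fraction lies in $[r/3,4r]$. This difference has absolute value at most $4Qr$ on motion frames, and it is at least $hr/4$ on rest frames.

Let $A=\sum_{i\text{ even}}e_{i2}(-h)$. The generating path costs at most $A+K(6r+4Qr+Q)$. On every other path, some even state emits a rest frame, so the cost is at least $A+hr/4-4NQr$. The difference exceeds $R$. In each utterance, the other paths therefore have posterior probability at most $K^Ne^{-R}$.

Every path costs at most $R^3$ under $x^\circ$. By (A3), the total path cost under $x^\circ$, averaged over the posterior of $y$, is at most $2.9F+SK^Ne^{-R}R^3\le3F$. The model $E(y)$ minimizes this average, and the objective (3) of a model is at most its average total path cost. Thus $C(E(y))\le3F$. Further EM iterations do not increase $C$. ∎

We can now prove the theorem. Let $x\in\mathcal T$ and $Z\in G_x$. If $r<4h^2$, the means move by at most $4NF^4\le F^5$ and the variances by at most $RF^5$, so Lemma 4 applies. If $r\ge4h^2$, Lemma 5 applies. In both cases the first EM iteration ends in $\mathcal T$, and Lemma 4 keeps later iterations there. Hence

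$$x\in\mathcal T,\ Z\in G_x\ \Longrightarrow\ \text{every trial from $x$ using $Z$ ends in }\mathcal T.\tag{19}$$

By (13), a procedure started in $\mathcal T$ produces a solution outside $\mathcal T$ within $t$ trials with probability at most $te^{-c_0N}$. Lemma 3 then gives (8) for such a start.

Under linear segmentation, the last $m$ states receive only rest frames, by (A1). They are quiet, so this start lies in $\mathcal T$. A uniformly random model has all variances at least $B^2/N^2$ with probability $1-O(1/N)$, and Lemma 6 then applies. Finally, Lemmas 1 and 7 give the converse. ∎

## APPENDIX III
## PROOF OF THEOREM 2

A vector with density (4) can be written as $T_tW/|Y|$, where $W\in\mathbb R^n$ and $Y\in\mathbb R$ are independent and standard Gaussian. Iteration $t$ therefore has the form (5) with $r=s=T_t/|Y|$.

First, we show that $x_1\in\mathcal T$ with probability $1-O(1/N)$. With this probability, all variances of $x_0$ are at least $B^2/N^2$, and the first displacement is at most $F^5$ in every mean and variance. Condition on these variances, the transition probabilities, and the displacement. Lemma 6 applies to $y_1$, so $z_1\in\mathcal T$ with conditional probability $1-O(1/N)$.

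To see that $z_1$ is accepted, consider the model with zero means, variances $(Q^2R^2,4h^2)$, and $a_i=1/2$ for $i<N$. Under this model, every path costs at most $24K\log F$. Hence every fitted model has $C\le24F\log F$. On the other hand, the logarithmic terms in (2) give

$$C(x_0)\ge F\log(B^2/N^2)\ge41F\log F>L.$$

Thus $x_1=z_1$ and $\tau>1$.

Next, suppose that $x=x_{t-1}\in\mathcal T$. By (19) and Lemma 4, the event $z_t\notin\mathcal T$ requires both $Z\notin G_x$ and $r\|Z\|_\infty>1$. Given $Z$, the latter event has probability at most $T_t\|Z\|_\infty$. The Cauchy–Schwarz inequality and (13) give

$$P(z_t\notin\mathcal T\mid\text{past})\le T_t\,\mathbb E\bigl[\|Z\|_\infty\mathbf 1_{\{Z\notin G_x\}}\bigr]\le\frac{T_0\sqrt{4N}\,e^{-c_0N/2}}{t}.$$

Since $T_0\le F=e^{O(\sqrt N)}$, this is at most $\kappa/t$, where $\kappa=e^{-c_1N}$ and $c_1=c_0/3$. By Lemma 3 and the inequality $1-\kappa/j\ge(1-1/j)^\kappa$,

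$$P(\tau>t)\ge\Bigl(1-\frac{c_3}N\Bigr)\prod_{j=2}^t\Bigl(1-\frac\kappa j\Bigr)\ge\Bigl(1-\frac{c_3}N\Bigr)t^{-\kappa}.$$

This is the lower bound in (9). Its sum over $t$ diverges, so $\mathbb E\tau=\infty$.

Finally, every current solution is either $x_0$ or fitted, so it satisfies the hypothesis of Lemma 7. At iteration $j$, the event $r\ge Q^2R^2$ is independent of $Z$ and has probability at least $1/(3jQ^2R^2)$. A solution with $C\le3F$ is therefore generated with conditional probability at least

$$\frac{10^{-4N}}{3jQ^2R^2}\ge\frac{e^{-c_2N}}{j}$$

for a suitable $c_2$. If $\tau\ge j$, this solution is better than the current one and is accepted. Hence

$$P(\tau>t)\le\prod_{j=1}^t\Bigl(1-\frac{e^{-c_2N}}j\Bigr)\le t^{-\exp(-c_2N)}.$$

Evaluating (9) at $t=\lceil\exp(e^{c_1N/2})\rceil$ and at $t=\lceil\exp(e^{2c_2N})\rceil$ proves the assertion about $\log\log\tau$. ∎
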